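# The Exact Asymptotics of Spectral Radii of Matrix Products and the $p$-Radius

Claude

*Autonomous unpublished manuscript*

**Abstract—** We ask how precisely the $p$-radius $\rho_p$ of a family of linear operators governs the ordinary spectral radii of its products. For every finite family in $\mathbb R^d$ and every $p>0$ with $\rho_p>0$, the average of $\rho(\Pi)^p$ over the products $\Pi$ of length $m$, divided by $\rho_p^{pm}$, is exponentially close to a periodic sequence of integers between $0$ and $d$. We find all the sequences that occur. The operators may be singular and the family reducible, and the result extends to independent identically distributed matrices with a finite $p$th moment. If the products of each length $k\le d$ form an irreducible family, the ratio tends to exactly $1$.

There are two applications to irreducible families whose spectral radii satisfy an irrationality condition. The first is a prime number theorem for finite families with joint spectral radius less than one and a positive critical exponent. The second is a sharp large deviation formula for the spectral radius, for families of period one with a moment of order greater than $p$.

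## I. INTRODUCTION

The joint spectral radius $\hat\rho$ is defined by the norms of long products, but it can be recovered from their spectral radii [3]. Protasov [1, Theorem 2] sharpened this fact: if $\hat\rho=1$, then the largest spectral radius of a product of length at most $m$ tends to $1$, with no root extracted. The same paper treats the $p$-radius, in which the maximum over products is replaced by an $L_p$-average, and remarks that it has no similar expression through spectral radii. We ask whether the sharpened statement has an $L_p$ counterpart, and what replaces the constant $1$.

It costs little to consider arbitrary distributions. Let $\mu$ be a probability measure on real $d\times d$ matrices with support $\mathcal A$. Let $\Pi_m=X_m\cdots X_1$, where the $X_i$ are independent with law $\mu$. A finite family corresponds to the uniform distribution on its members.

*Definition 1:* Let $p>0$ and $\mathbb E\|X_1\|^p<\infty$. The $p$-radius is
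$$\rho_p=\lim_{m\to\infty}\big(\mathbb E\|\Pi_m\|^p\big)^{1/pm}.$$

Write $\mathcal A^k$ for the set of products of $k$ elements of $\mathcal A$, with $\mathcal A^0=\{I\}$. A family is *irreducible* if its only common invariant subspaces are $\{0\}$ and the whole space.

For finite irreducible families and $p\ge1$, the ratio $\rho_p^{-pm}\mathbb E\|\Pi_m\|^p$ lies between two positive constants [1], [2], which depend on the family and on the norm. For reducible families it can be unbounded. The spectral radius $\rho(\cdot)$ behaves much more rigidly. We prove that, whenever $\rho_p>0$, there are positive integers $q_1,\dots,q_n$ with sum at most $d$ and a number $\theta<1$ such that
$$\rho_p^{-pm}\,\mathbb E\,\rho(\Pi_m)^p=\sum_{j:\ q_j\mid m}q_j+O(\theta^m).\tag{1}$$
In particular, if $\mathcal A=\{A_0,A_1\}$ and the families $\mathcal A,\dots,\mathcal A^d$ are irreducible, then
$$2^{-m}\sum_{i_1,\dots,i_m}\rho(A_{i_1}\cdots A_{i_m})^p=\rho_p^{pm}\big(1+O(\theta^m)\big).$$

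For positive or dominated families, $\log\rho$ is the sum of a Hölder function along a periodic orbit. Such formulas then belong to Ruelle's theory [4], and Morris [5] uses traces of transfer operators to compute $\rho_p$ in this case. Without domination, the spectral radius of a product can be far smaller than its norm, and this approach does not apply. For invertible matrices there are limit theorems for $\log\rho(\Pi_m)$ [6], [7], but they do not determine the constant in (1). We have not found (1) in the literature even for general strongly irreducible families of invertible matrices.

Section II uses invariant bodies to reduce the irreducible case to products that are close to rank one. Sections III and IV express the left side of (1) as a trace and compute it. In Section V we remove irreducibility and give examples. Section VI contains the applications.

Throughout, $\rho_p>0$, and we use the normalized mean
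$$\mathbf M f(\Pi_m)=\rho_p^{-pm}\,\mathbb Ef(\Pi_m),\qquad Z_m(z)=\mathbf M\rho(\Pi_m)^z,$$
with $0^z=0$. Thus $\mathbf M$ integrates each factor against $\rho_p^{-p}\mu$. Submultiplicativity gives $\mathbf M\|\Pi_m\|^p\ge1$. The constants $C>0$ and $\theta\in(0,1)$ may change from line to line but never depend on $m$. The notation $f\asymp g$ means $C^{-1}g\le f\le Cg$.

## II. INVARIANT BODIES AND OPERATORS OF RANK ONE

In this section $\mathcal A$ is irreducible.

*Lemma 1:* There is a continuous function $F$, positive outside the origin, such that
$$F(cx)=|c|^pF(x),\qquad \mathbf MF(\Pi_mx)=F(x).$$
Consequently $\mathbf M\|\Pi_m\|^p\le C$.

*Proof:* For $0<t<1$ put $G_t(x)=\sum_{m\ge0}t^m\mathbf M\|\Pi_mx\|^p$, and let $c_t$ be its maximum on the unit sphere $S^{d-1}$. Since $\mathbf M\|\Pi_m\|^p\ge1$, we have $c_t\to\infty$ as $t\to1$.

The function $G_t^{1/\max(1,p)}$ is even and subadditive, so the functions $G_t/c_t$ are equicontinuous on balls. Let $F$ be a limit point as $t\to1$. Dominated convergence in the identity
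$$G_t(x)=\|x\|^p+t\,\mathbf MG_t(\Pi_1x)$$
gives $F(x)=\mathbf MF(\Pi_1x)$. The zeros of $F$ form an invariant subspace. It is proper, because the maximum of $F$ on $S^{d-1}$ is $1$, and hence trivial. The last assertion follows by summing over a basis. ∎

For finite families and $p\ge1$, the function $F^{1/p}$ is the support function of an invariant body of the transposed family in the sense of [1, Theorem 4].

Let $\mathcal S$ be the closure of the set of all real multiples of products. It is a semigroup. By irreducibility, for any nonzero $P,Q\in\mathcal S$ there is a product $\Pi$ with $P\Pi Q\ne0$. The family is called *proximal* if $\mathcal S$ contains an operator of rank one.

*Lemma 2:* There are an integer $r\ge1$ and a continuous multiplicative map $P\mapsto\tilde P$ from $\mathcal S$ to the operators on a finite-dimensional space such that $\tilde{\mathcal A}$ is irreducible and proximal, and
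$$\|\tilde P\|\asymp\|P\|^r,\qquad\rho(\tilde P)=\rho(P)^r,\qquad P\in\mathcal S.$$

*Proof:* Let $r$ be the least positive rank in $\mathcal S$, and let $\mathcal S_r$ be the set of elements of this rank. Denote by $W\subset\wedge^r\mathbb R^d$ the span of the ranges of the operators $\wedge^rQ$, $Q\in\mathcal S_r$. Let $W_0$ be their common kernel in $W$. Since $\mathcal S_r\cup\{0\}$ is a two-sided ideal of $\mathcal S$, both spaces are invariant under every $\wedge^rP$, $P\in\mathcal S$. Let $\tilde P$ be the operator induced on $W/W_0$.

If $P\ne0$, there are $Q,Q'\in\mathcal S_r$ with $QPQ'\ne0$. This operator has rank $r$, so $\tilde P\ne0$. Compactness and homogeneity give $\|\tilde P\|\asymp\|P\|^r$. Applying this to the powers of $P$, we obtain $\rho(\tilde P)=\rho(P)^r$. Moreover, $\tilde Q$ has rank one for $Q\in\mathcal S_r$.

Finally, an invariant subspace of $W$ strictly containing $W_0$ contains the range of some $\wedge^rQ$, $Q\in\mathcal S_r$. For any $Q'\in\mathcal S_r$, a nonzero operator $Q'\Pi Q$ has the same range as $Q'$. So this subspace contains the range of every $\wedge^rQ'$ and equals $W$. ∎

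Replacing $X_i$ by $\tilde X_i$ and $p$ by $p/r$ changes neither $\rho_p^p$ nor $\rho(\Pi_m)^p$. Hence it suffices to study proximal families.

Let $\varepsilon(P)$ be the ratio of the second singular value of $P$ to the first. We put $\varepsilon(P)=0$ if $P=0$ or $d=1$.

*Lemma 3:* If $\mathcal A$ is irreducible and proximal and $0<\beta<p/2$, then
$$e_m:=\mathbf M\big[\|\Pi_m\|^p\varepsilon(\Pi_m)^\beta\big]\le C\theta^m.$$

*Proof:* We may assume $d\ge2$. Put
$$\Psi(P)=\|F\circ P\|_{L_2(S^{d-1})},\qquad\Delta_k(P)=\mathbf M\Psi(\Pi_kP)-\Psi(P).$$
The functions $\Delta_k$ are continuous and homogeneous of degree $p$. Since $F\circ P=\mathbf M\,F\circ(\Pi_kP)$, the triangle inequality shows that they are nonnegative and nondecreasing in $k$.

Suppose that $P\ne0$ and $\Delta_k(P)=0$ for all $k$. By the equality case of the triangle inequality in $L_2$, the function $F\circ(\Pi_kP)$ is almost surely a multiple of $F\circ P$. By continuity, so is $F\circ(QP)$ for every $Q\in\mathcal S$. Choose $Q$ of rank one with $QP\ne0$. Comparing zero sets gives $\ker P=\ker QP$, so $P$ has rank one.

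Therefore, for each $\eta>0$, the increasing open sets $\{\Delta_k>0\}$ cover the compact set $\{\|P\|=1,\ \varepsilon(P)\ge\eta\}$. It follows that there are $k$ and $c$ such that
$$\|P\|^p\varepsilon(P)^\beta\le\eta^\beta\|P\|^p+c\,\Delta_k(P)\quad\text{for all }P.$$
The sequence $a_m=\mathbf M\Psi(\Pi_m)$ is nondecreasing and bounded, so $\mathbf M\Delta_k(\Pi_m)=a_{m+k}-a_m\to0$. Since $\eta$ is arbitrary, $e_m\to0$.

It remains to observe that $\|P\|^p\varepsilon(P)^\beta=\|P\|^{p-2\beta}\|\wedge^2P\|^\beta$ is submultiplicative. Thus $e_{m+k}\le e_me_k$, and the decay is exponential. ∎

*Remark 1:* The exterior power in Lemma 2 is a standard device for invertible matrices [6]. Lemma 3 adapts the purification argument of Maassen and Kümmerer for quantum trajectories, where $p=2$; see [10] and the references there.

## III. THE TRACE FORMULA

In this section and the next, $\mathcal A$ is irreducible and proximal. Put
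$$\alpha=\tfrac13\min(1,p),\qquad\beta=\frac{\alpha}{4d}.$$
Let $\mathcal H$ be the Banach space of even complex $\alpha$-Hölder functions on $S^{d-1}$. The parameter $z$ ranges over a compact subset of the half-plane $\operatorname{Re}z\ge2\alpha$.

We extend $\varphi\in\mathcal H$ to $\mathbb R^d$ by $\varphi(cx)=|c|^z\varphi(x)$. The extension is $\alpha$-Hölder on balls. By homogeneity, its Hölder constant on the ball of radius $R\le4$ is at most $CR^\alpha\|\varphi\|$. Define
$$K_P\varphi=\varphi\circ P,\qquad L_z\varphi(x)=\mathbf M\varphi(\Pi_1x),$$
the latter whenever $\mu$ has a finite moment of order $\operatorname{Re}z$. Then $\|K_P\|\le C\|P\|^{\operatorname{Re}z}$ and $L_z^m\varphi(x)=\mathbf M\varphi(\Pi_mx)$.

For each matrix $P$ choose, in a Borel way, leading unit singular vectors $a=a_P$ and $b=b_P$. The operator $P_1x=\|P\|\langle b,x\rangle a$ satisfies $\|P-P_1\|=\|P\|\varepsilon(P)$. The corresponding operator on $\mathcal H$ has rank at most one:
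$$K_{P_1}\varphi=\varphi(a_P)\,g_P,\qquad g_P(x)=\big(\|P\|\,|\langle b_P,x\rangle|\big)^z.$$

*Lemma 4:* For all matrices $P,Q$,
$$\|K_P-K_{P_1}\|\le C\|P\|^{\operatorname{Re}z}\varepsilon(P)^\beta,\tag{2}$$
$$\big|\rho(QP)^z-g_P(Qa_P)\big|\le C\big(\|Q\|\|P\|\big)^{\operatorname{Re}z}\varepsilon(P)^\beta.\tag{3}$$

*Proof:* We may assume $\|P\|=\|Q\|=1$ and $\varepsilon(P)=\eta^4>0$. Let $\|\varphi\|\le1$ and $h=\varphi\circ P-\varphi\circ P_1$. Then $|h|\le C\eta^{4\alpha}$ on the sphere. For unit vectors $x,y$ at distance $\delta$, we show that
$$|h(x)-h(y)|\le C\eta^\alpha\delta^\alpha.$$

If $\delta\ge\eta^2$, this follows from the bound on $|h|$.

If $\delta<\eta^2$ and $|\langle b,x\rangle|\le2\eta$, then $Px,Py,P_1x,P_1y$ lie in the ball of radius $4\eta$. There the Hölder constant of $\varphi$ is at most $C\eta^\alpha$.

In the remaining case both $|\langle b,x\rangle|$ and $|\langle b,y\rangle|$ are at least $\eta$. Put $u(x)=(P-P_1)x/\langle b,x\rangle$, so that
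$$h(x)=|\langle b,x\rangle|^z\big(\varphi(a+u(x))-\varphi(a)\big).$$
The first factor is bounded and $\alpha$-Hölder, while
$$\|u(x)\|,\|u(y)\|\le\eta^3,\qquad\|u(x)-u(y)\|\le2\eta^2\delta.$$
This gives the required estimate and proves (2).

For (3), note that $\rho(QP_1)^z=g_P(Qa_P)$. By Elsner's inequality [11], $|\rho(U)-\rho(V)|\le2\|U-V\|^{1/d}$ when $\|U\|,\|V\|\le1$. Apply it to $QP$ and $QP_1$, and use that $t\mapsto t^z$ is $\alpha$-Hölder on $[0,1]$. ∎

*Proposition 1:* a) Let $\operatorname{Re}z=p$. The powers of $L_z$ are bounded, and its spectrum on the unit circle consists of finitely many isolated eigenvalues of finite multiplicity. Let $T_z$ be $L_z$ multiplied by the spectral projection for these eigenvalues. Then
$$Z_m(z)=\operatorname{tr}T_z^m+O(\theta^m).\tag{4}$$

b) Suppose that $\mu$ has a finite moment of order greater than $p$, and let $\operatorname{Re}z_0=p$. Then $L_z$ is analytic near $z_0$, and the spectral projection at $z_0$ continues analytically. With $T_z$ defined by the continued projection, (4) holds uniformly in a neighbourhood of $z_0$.

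*Proof:* a) Write $L=L_z$ and $T=T_z$. By Lemma 1, $\|L^m\|\le C$.

Evaluation at $a$ depends continuously on $a$ in the norm of $\mathcal H^*$. The function $|\langle b,\cdot\rangle|^z$ depends continuously on $b$ in $\mathcal H$, since it does so in the uniform norm and is bounded in the $2\alpha$-Hölder norm. Hence
$$R_m=\mathbf MK_{(\Pi_m)_1}$$
is a Bochner integral of operators of rank at most one, and is compact. By (2) and Lemma 3,
$$\|L^m-R_m\|\le C\theta^m.\tag{5}$$
So the essential spectral radius of $L$ is less than one. This gives the assertion about the spectrum, and also $L^k=T^k+O(\theta^k)$.

Now split a product of length $k+l$ as $QP$, where $P=\Pi_l$ and $Q$ is an independent product of length $k$. The normalized mean of $g_P(Qa_P)$ over $Q$ is $(L^kg_P)(a_P)$. Thus (3) and Lemmas 1 and 3 give
$$Z_{k+l}(z)=\mathbf M\,(L^kg_P)(a_P)+O(\theta^l)=\mathbf M\,(T^kg_P)(a_P)+O(\theta^k+\theta^l).$$
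Since $(T^kg_P)(a_P)=\operatorname{tr}(T^kK_{P_1})$, the last mean equals $\operatorname{tr}(T^kR_l)$. The operators $T^k$ have bounded norms and ranks, so by (5)
$$\operatorname{tr}(T^kR_l)=\operatorname{tr}(T^kL^l)+O(\theta^l)=\operatorname{tr}T^{k+l}+O(\theta^l).$$
Taking $k=\lfloor m/2\rfloor$ and $l=m-k$, we obtain (4).

b) Near $z_0$ the operators $L_z$ are uniformly bounded, and each scalar function $z\mapsto L_z\varphi(x)$ is analytic. Cauchy's estimates for these functions and their differences show that $L_z$ is analytic in the operator norm.

Choose $\theta_0<1$ larger than the rate in Lemma 3 and than the spectral radius of $L_{z_0}-T_{z_0}$. Integrating the resolvent over the circle of radius $\theta_0$ gives the analytic projection and the uniform bound $\|L_z^k-T_z^k\|\le C\theta_0^k$.

Fix $\tau>1$ with $\tau\theta_0<1$. The three sequences
$$\mathbf M\|\Pi_m\|^{\operatorname{Re}z},\qquad\|T_z^m\|,\qquad\mathbf M\big[\|\Pi_m\|^{\operatorname{Re}z}\varepsilon(\Pi_m)^\beta\big]$$
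are submultiplicative, and their terms are continuous in $z$. In a small neighbourhood of $z_0$ they are therefore bounded by $C\tau^m$, $C\tau^m$ and $C\theta_0^m$ respectively. The computation in a) now has error $O(\tau^k\theta_0^l+\tau^l\theta_0^k)$, which is exponentially small for the same choice of $k,l$. ∎

*Remark 2:* Spectral gaps for such operators are known. See Guivarc'h and Le Page [8] for invertible strongly irreducible proximal families, and Hautecœur [9] for an extension to singular matrices. What we need beyond the gap is (4). The idea of comparing sums over periodic orbits with finite rank approximations of a transfer operator goes back to Ruelle (see [4]). Here the approximation is good only on average.

## IV. EIGENVALUES ON THE UNIT CIRCLE

Let $\Lambda$ be the set of nonzero vectors in the ranges of the rank one elements of $\mathcal S$. It is closed in $\mathbb R^d\setminus\{0\}$. The set $\Lambda\cup\{0\}$ is invariant under $\mathcal S$, so it spans $\mathbb R^d$. Irreducibility also gives $\Lambda\subset\mathcal Sx$ for every $x\ne0$.

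*Proposition 2:* Let $t\in\mathbb R$ and $|\omega|=1$. The number $\omega$ is an eigenvalue of $L_{p+it}$ if and only if there is a continuous function $\chi$ on $\Lambda$ such that
$$|\chi|=1,\qquad\chi(cx)=|c|^{it}\chi(x),\qquad\chi(Ax)=\omega\chi(x)\tag{6}$$
whenever $c\ne0$, $A\in\mathcal A$ and $Ax\ne0$. Every such eigenvalue is algebraically simple.

*Proof:* Necessity. Normalize an eigenfunction $\varphi$ by $\max|\varphi|/F=1$, and put $\chi=\varphi/F$. Suppose that $|\chi(x)|=1$. We have
$$\mathbf M\varphi(\Pi_1x)=\omega\chi(x)\,\mathbf MF(\Pi_1x),\qquad|\varphi|\le F.$$
This forces $\varphi(Ax)=\omega\chi(x)F(Ax)$ for almost all $A$, and hence for all $A\in\mathcal A$. Thus the closed cone $\{|\varphi|=F\}$ is invariant under $\mathcal S$. It therefore contains $\Lambda$, and (6) follows.

In particular, no eigenfunction vanishes at a point of $\Lambda$, so the eigenspace is one-dimensional. Boundedness of the powers excludes Jordan blocks.

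Sufficiency. By the Stone–Weierstrass theorem there is $\varphi\in\mathcal H$ with $|\varphi-\chi F|\le F/2$ on $\Lambda$. For $x\in\Lambda$, Lemma 1 and (6) give
$$\big|\omega^{-m}L_{p+it}^m\varphi(x)-\chi(x)F(x)\big|\le F(x)/2.$$
So the Cesàro means of the bounded sequence $\omega^{-m}L_{p+it}^m$ do not tend to zero. Hence $\omega$ belongs to the spectrum, and it is an eigenvalue by Proposition 1. ∎

*Corollary 1:* For every irreducible family $\mathcal A$ with $\rho_p>0$ there is an integer $q\ge1$ such that
$$Z_m(p)=\begin{cases}q+O(\theta^m),&q\mid m,\\ O(\theta^m),&q\nmid m.\end{cases}$$
It depends only on $\mathcal A$, and not on $p$ or on the probabilities.

*Proof:* By Lemma 2 we may assume that $\mathcal A$ is proximal. For $t=0$, condition (6) involves only $\mathcal A$, and its solutions can be multiplied and conjugated. Hence the eigenvalues of $L_p$ on the unit circle form a finite group. They are thus the $q$th roots of unity for some $q$, and all are simple. It remains to apply (4). ∎

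We call $q$ the *period* of the family.

## V. THE ASYMPTOTICS FOR ARBITRARY FAMILIES

Any family $\mathcal A$ has a block triangular form with irreducible diagonal blocks. Write $P^{(j)}$ for the $j$th diagonal block of a product $P$. Then $\rho(P)=\max_j\rho(P^{(j)})$.

The $p$-radius is likewise the largest $p$-radius of a block. Indeed, a block scalar change of basis makes the off-diagonal blocks tend to zero. Submultiplicativity and dominated convergence then give $\rho_p^{pm}\le\mathbb E\max_j\|\Pi_m^{(j)}\|^p$ for every $m$, and the opposite inequality for the radii is obvious.

Call a block *leading* if its $p$-radius equals $\rho_p$. Call two blocks *equivalent* if they have equal spectral radii on every product.

*Lemma 5:* If the leading blocks $i$ and $j$ are not equivalent, then
$$\mathbf M\big(\|\Pi_m^{(i)}\|\,\|\Pi_m^{(j)}\|\big)^{p/2}\le C\theta^m.$$

*Proof:* Let $F_i,F_j$ be given by Lemma 1, and put
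$$h_m(x,y)=\mathbf M\sqrt{F_i(\Pi_m^{(i)}x)\,F_j(\Pi_m^{(j)}y)}.$$
These functions are continuous, and $h_{m+1}\le h_m$ by the Cauchy–Schwarz inequality. On the compact set $D=\{F_i(x)=F_j(y)=1\}$ we have $h_0=1$.

If $\max_Dh_k=c<1$ for some $k$, then homogeneity gives $h_{m+k}\le ch_m$. The assertion follows by summing over pairs of basis vectors.

Otherwise, by compactness, there is $(x,y)\in D$ with $h_m(x,y)=1$ for all $m$. The equality case of the Cauchy–Schwarz inequality yields
$$F_i(P^{(i)}x)=F_j(P^{(j)}y)$$
for every product $P$. Choose finitely many products $Q$ such that the vectors $Q^{(i)}x$ and $Q^{(j)}y$ span their respective spaces. Summing the last identity over the products $PQ$, we obtain $\|P^{(i)}\|\asymp\|P^{(j)}\|$. Applied to the powers of $P$, this shows that the blocks are equivalent. ∎

This lemma is related to Morris's study of coinciding matrix equilibrium states [12].

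*Theorem 1:* Let $p>0$, $\mathbb E\|X_1\|^p<\infty$ and $\rho_p>0$. Choose one leading block from each equivalence class, and let $q_1,\dots,q_n$ be their periods.

a) There is $\theta<1$ such that
$$\rho_p^{-pm}\,\mathbb E\,\rho(\Pi_m)^p=\sum_{j:\ q_j\mid m}q_j+O(\theta^m).$$

b) One has $q_1+\dots+q_n\le d$.

c) If $\mathcal A,\dots,\mathcal A^d$ are irreducible, the right side in a) is $1+O(\theta^m)$.

*Proof:* a) The blocks that are not leading change $Z_m(p)$ by $O(\theta^m)$. Equivalent blocks can be discarded without changing the maximum of the spectral radii. For the $n$ remaining blocks put $u_j=\rho(\Pi_m^{(j)})^p$. Then
$$0\le\sum_ju_j-\max_ju_j\le\sum_{i<j}\sqrt{u_iu_j}.$$
By Lemma 5, the normalized mean of the right side is $O(\theta^m)$. Now apply Corollary 1 to each $u_j$.

b) First let an irreducible family $\mathcal B$ have period $q$, and suppose that $\mathcal B^q$ is irreducible too. The corresponding sequence $Z_{qm}(p)$ tends to $q$. Corollary 1, applied to the law of the product of $q$ factors, shows that this sequence can converge only to $1$. Hence $q=1$.

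Among the common multiples $k$ of $q_1,\dots,q_n$, choose one for which $\mathcal A^k$ has the largest number of irreducible diagonal blocks. All powers of these blocks are irreducible, so the leading ones have period $1$. Applying a) first to $\mathcal A$ and then to $\mathcal A^k$, we get
$$q_1+\dots+q_n=\lim_{m\to\infty}Z_{km}(p)\le d.$$

c) Here $n=1$ and $q_1\le d$, so $q_1=1$ by the first step of b). ∎

*Corollary 2:* Under the assumptions of Theorem 1,
$$\big(\mathbb E\,\rho(\Pi_m)^p\big)^{1/pm}\to\rho_p$$
if and only if some $q_j$ equals $1$. In every case, for $k=\operatorname{lcm}(1,\dots,d)$,
$$\frac{\mathbb E\,\rho(\Pi_{k(m+1)})^p}{\mathbb E\,\rho(\Pi_{km})^p}=\rho_p^{pk}+O(\theta^m),\qquad m\to\infty.$$

*Proof:* If some $q_j=1$, the sum in (1) is always positive. Otherwise it vanishes for $m\equiv1\pmod k$. On multiples of $k$ it is constant and positive. ∎

*Example 1:* Every list $q_1,\dots,q_n$ with sum at most $d$ occurs for a pair of operators. Take basis vectors $e_{jk}$, $k\in\mathbb Z/q_j\mathbb Z$, and distinct numbers $t_{jk}\in(0,1)$. Put
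$$A_0e_{jk}=(2t_{jk})^{1/p}e_{j,k+1},\qquad A_1e_{jk}=(2-2t_{jk})^{1/p}e_{j,k+1},$$
and let both operators vanish on any remaining basis vectors.

For a word $w$ of length $m$, let $A_w$ be the corresponding product. Each function $\nu_{jk}(w)=2^{-m}\|A_we_{jk}\|^p$ is a product probability distribution on words, so $\rho_p=1$. The number $2^{-m}\rho(A_w)^p$ is the largest geometric mean of the $\nu_{jk}(w)$ over a cycle of the permutation $(j,k)\mapsto(j,k+m)$.

The sum over $w$ of a geometric mean of two or more distinct $\nu_{jk}$ splits into $m$ factors, each bounded away from $1$ from above, so it is $O(\theta^m)$. Thus only the fixed points of the permutation contribute, each giving $1$, and their number is $\sum_{q_j\mid m}q_j$.

For $n=1$, $q_1=2$ and odd $m$, the error in (1) is exactly
$$\Big(\sqrt{t_{10}t_{11}}+\sqrt{(1-t_{10})(1-t_{11})}\Big)^m.$$
Hence the convergence is in general no faster than exponential.

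*Example 2:* Let the entries of $X_1$ be independent standard Gaussian variables. Rotational invariance gives $\rho_p^p=\mathbb E\|X_1x\|^p$ for a unit vector $x$. By Theorem 1 c),
$$\mathbb E\,\rho(\Pi_m)^p=\left(\frac{2^{p/2}\,\Gamma\big(\frac{d+p}2\big)}{\Gamma\big(\frac d2\big)}\right)^{m}\big(1+O(\theta^m)\big).$$

*Remark 3:* The constants in Theorem 1 depend on $\mu$ and $p$. Our proof uses compactness and gives no explicit value of $\theta$.

## VI. COUNTING PRODUCTS BY THEIR SPECTRAL RADII

Formula (4) with complex $z$ determines the distribution of the spectral radii, once eigenvalues on the unit circle are excluded for nonreal $z$.

*Lemma 6:* Let $\mathcal A$ be irreducible and proximal. Suppose that $t\ne0$ and that $L_{p+it}$ has an eigenvalue $\omega$ of modulus one. Then $\rho(P)^{it}\omega^{-m}$ is a root of unity for every $P\in\mathcal A^m$ with $\rho(P)>0$.

*Proof:* Take $\chi$ from (6). Let $Qx=\ell(x)y$ be a rank one element of $\mathcal S$, and write $Q=\lim c_kP_k$ with $P_k\in\mathcal A^{m_k}$. Passing to a subsequence, assume that $|c_k|^{it}\omega^{m_k}\to\xi$. Then
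$$|\ell(x)|^{it}\chi(y)=\xi\chi(x)\qquad\text{for }x\in\Lambda,\ \ell(x)\ne0.$$
The functionals $\ell$ arising in this way have trivial common kernel, so some of them form a coordinate system. By the last identity, the ratios of nonzero coordinates of points of $\Lambda$ lie in a countable set. Hence $\Lambda$ lies in countably many lines.

Put $\rho=\rho(P)$. Since $\Lambda$ spans the space, there is $x\in\Lambda$ with $\rho^{-k}P^kx\not\to0$. Let $v\in\Lambda$ be a limit point of $P^kx/\|P^kx\|$. By the Jordan form, $v$ is a sum of complex eigenvectors with eigenvalues of modulus $\rho$. On the real space of such sums, $P/\rho$ is an isometry for a suitable norm, and the closure of its positive powers is a compact group.

The orbit of $v$ under this group lies in $\Lambda$ and on a sphere, so it is countable. A countable compact set has an isolated point. Since the group acts transitively, the orbit is finite. Thus $P^kv=\rho^kv$ for some $k\ge1$, and (6) gives $\omega^{mk}=\rho^{ikt}$. ∎

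For a finite family $A_1,\dots,A_N$, a *prime cycle* is a nonempty word that is not a power of a shorter word, taken up to cyclic permutation. The spectral radius $\rho(\gamma)$ of its product is well defined.

*Theorem 2:* Let $A_1,\dots,A_N$ be an irreducible family with $\hat\rho<1$, and suppose that $N\rho_s^s=1$ for some $s>0$. Assume that two products have nonzero spectral radii whose logarithms are linearly independent over $\mathbb Q$. Then
$$\#\{\text{prime cycles }\gamma:\ \rho(\gamma)\ge\delta\}\ \sim\ \frac{\delta^{-s}}{s\ln(1/\delta)},\qquad\delta\to0.$$

The critical exponent $s$ exists, for example, if $N\ge2$ and the operators are invertible. Indeed, the convex function $p\mapsto\ln(N\rho_p^p)$ then passes from $\ln N$ to $-\infty$.

*Proof:* The statement is preserved by the reduction of Lemma 2, so we assume proximality. We follow the classical zeta function argument [4]. Take $p=s$, so that $\mathbf M$ is the sum over words. Put $l(\gamma)=-\ln\rho(\gamma)$, omitting cycles with $\rho(\gamma)=0$. The function
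$$\zeta(z)=\exp\sum_{m\ge1}\frac{Z_m(z)}m=\prod_\gamma\big(1-e^{-zl(\gamma)}\big)^{-1}$$
is analytic for $\operatorname{Re}z>s$, because $Z_m(s)$ is bounded and $\rho(\Pi_m)\le\hat\rho^m$. In this half-plane the spectral radius of $L_z$ is at most $\hat\rho^{\operatorname{Re}z-s}$.

By Proposition 1 b), near each point of the line $\operatorname{Re}z=s$ the function $\zeta$ continues as
$$\zeta(z)=\frac{e^{h(z)}}{\det(I-T_z)}$$
with $h$ analytic. At $z=s+it$, $t\ne0$, the determinant is nonzero. Otherwise Lemma 6 would put the logarithms of all nonzero spectral radii in $(2\pi/t)\mathbb Q$.

At $z=s$, the simple eigenvalue $1$ continues to an analytic eigenvalue $\lambda(z)$. Since $|\lambda(s+u)|\le\hat\rho^u$ for small $u>0$, we have $\lambda'(s)\ne0$. Thus $\zeta$ has a simple pole at $s$, and $-\zeta'/\zeta-1/(z-s)$ extends continuously to $\operatorname{Re}z\ge s$.

Now $-\zeta'/\zeta$ is the Laplace–Stieltjes transform of the nondecreasing function
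$$\psi(u)=\sum_{\gamma,\ k\ge1:\ kl(\gamma)\le u}l(\gamma).$$
The Wiener–Ikehara theorem therefore gives $\psi(u)\sim e^{su}/s$.

Let $\pi(u)$ count the prime cycles with $l(\gamma)\le u$. Since $l(\gamma)\ge-\ln\hat\rho>0$, for each $c\in(0,1)$ we have
$$\frac{\psi(u)}u\le\pi(u)\le C\psi(cu)+\frac{\psi(u)}{cu}.$$
Letting $u\to\infty$ and then $c\to1$, we obtain $\pi(u)\sim e^{su}/(su)$. ∎

*Theorem 3:* Let $\mathcal A$ be irreducible of period $1$, let $p>0$ and $\rho_p>0$, and let $\mu$ have a finite moment of order greater than $p$. Assume that three products of equal length have nonzero spectral radii $r_0,r_1,r_2$ such that $\ln(r_1/r_0)$ and $\ln(r_2/r_0)$ are linearly independent over $\mathbb Q$. Then $\kappa(u)=u\ln\rho_u$ is analytic near $p$ and $\kappa''(p)>0$. With $a=\kappa'(p)$ and $\sigma=\sqrt{\kappa''(p)}$,
$$\mathbb P\big\{\rho(\Pi_m)\ge e^{am}\big\}\ \sim\ \frac{(\rho_pe^{-a})^{pm}}{p\,\sigma\sqrt{2\pi m}},\qquad m\to\infty.$$

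*Proof:* Again we may assume proximality. By Propositions 1 and 2,
$$Z_m(z)=\lambda(z)^m+O(\theta^m)\tag{7}$$
near $p$, where $\lambda$ is analytic and $\lambda(p)=1$. Corollary 1 at real exponents $u$ near $p$ shows that $\ln\lambda(u)=\kappa(u)-\kappa(p)$.

Let $\mathbb E^*$ be the expectation with density proportional to $\rho(\Pi_m)^p$, and put $Y_m=\ln\rho(\Pi_m)-am$. Its characteristic function is
$$f_m(t)=e^{-iamt}\,Z_m(p+it)/Z_m(p).$$
By Lemma 6 and the assumption on $r_0,r_1,r_2$, the operator $L_{p+it}$ has no eigenvalues of modulus one for $t\ne0$. Hence $f_m(t)=O(\theta^m)$ uniformly on each compact set not containing zero.

By (7) and Cauchy's estimates, the variance of $Y_m$ is $m\kappa''(p)+o(1)$. If $\kappa''(p)$ were zero, we would have $|f_m(1)|\to1$, a contradiction. So $\kappa''(p)>0$.

Near zero, (7) now reads
$$f_m(t)=\exp\big(-m\sigma^2t^2/2+O(m|t|^3)\big)+O(\theta^m).$$
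Fourier inversion therefore gives
$$\sigma\sqrt{2\pi m}\ \mathbb E^*h(Y_m)\to\int_{\mathbb R}h\tag{8}$$
for every continuous integrable $h$ with compactly supported Fourier transform. The function $h_0(y)=e^{-py}\mathbf 1_{y\ge0}$ lies between two such functions whose integrals are arbitrarily close [13]. So (8) holds for $h_0$, with limit $1/p$. Finally,
$$\mathbb P\{\rho(\Pi_m)\ge e^{am}\}=(\rho_pe^{-a})^{pm}\,Z_m(p)\,\mathbb E^*h_0(Y_m),$$
and $Z_m(p)\to1$. ∎

*Remark 4:* Theorem 3 has exactly the form of the Bahadur–Rao formula [14] for products of independent positive numbers. The known analogue for matrix coefficients [15] contains additional factors coming from eigenfunctions of the transfer operator. For the spectral radius they are replaced by the trace of a rank one projection, which equals $1$.

## REFERENCES

[1] V. Protasov, *The geometric approach for computing the joint spectral radius*, Proc. 44th IEEE Conf. on Decision and Control and European Control Conf., Seville, 2005.

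[2] V. Yu. Protasov, *The generalized joint spectral radius. A geometric approach*, Izv. Math., 61 (1997), pp. 995–1030.

[3] M. A. Berger, Y. Wang, *Bounded semigroups of matrices*, Linear Algebra Appl., 166 (1992), pp. 21–27.

[4] W. Parry, M. Pollicott, *Zeta functions and the periodic orbit structure of hyperbolic dynamics*, Astérisque, 187–188 (1990).

[5] I. D. Morris, *Fast approximation of the $p$-radius, matrix pressure or generalised Lyapunov exponent for positive and dominated matrices*, arXiv:1905.00749.

[6] Y. Benoist, J.-F. Quint, *Random walks on reductive groups*, Springer, 2016.

[7] R. Aoun, C. Sert, *Law of large numbers for the spectral radius of random matrix products*, arXiv:1908.07469.

[8] Y. Guivarc'h, É. Le Page, *Spectral gap properties for linear random walks and Pareto's asymptotics for affine stochastic recursions*, Ann. Inst. H. Poincaré Probab. Statist., 52 (2016), pp. 503–574.

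[9] A. Hautecœur, *Analyticity of the pressure function for products of matrices*, preprint, 2025.

[10] T. Benoist, C. Pellegrini, A. Szczepanek, *Dark subspaces and invariant measures of quantum trajectories*, arXiv:2409.18655.

[11] L. Elsner, *An optimal bound for the spectral variation of two matrices*, Linear Algebra Appl., 71 (1985), pp. 77–80.

[12] I. D. Morris, *Ergodic properties of matrix equilibrium states*, Ergodic Theory Dynam. Systems, 38 (2018), pp. 2295–2320.

[13] S. W. Graham, J. D. Vaaler, *A class of extremal functions for the Fourier transform*, Trans. Amer. Math. Soc., 265 (1981), pp. 283–302.

[14] R. R. Bahadur, R. Ranga Rao, *On deviations of the sample mean*, Ann. Math. Statist., 31 (1960), pp. 1015–1027.

[15] H. Xiao, I. Grama, Q. Liu, *Large deviation expansions for the coefficients of random walks on the general linear group*, Ann. Probab., 51 (2023).
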